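# Estimating Mixed Memberships Below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Sarkar and Chakrabarti bounded the error in every row of the leading eigenspace of a Mixed Membership Stochastic Blockmodel (MMSB). Their theorem requires a signal above $\sqrt{n\rho}$, where $n$ is the number of nodes and $\rho$ bounds the edge probabilities. We show that, up to logarithms, $n$ can be replaced by the size of the smallest community. This holds for every full-rank connectivity matrix and arbitrarily unequal communities, under a regularity condition that Dirichlet memberships satisfy. For $K$ balanced Dirichlet communities, both our signal condition and our error rate are better, by a factor $\sqrt K$ up to logarithms, than any possible guarantee for the sample eigenspace. Our entrywise rate is minimax optimal, and our signal condition is optimal within a factor $\sqrt{\log n}$. The estimators run in polynomial time above the spectral threshold and use exhaustive search below it.

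## 1 Introduction

A protein can take part in several pathways, and a musician can play in several scenes. Such groups are often tiny compared with the network around them. We ask how strong they must be before the memberships of every node can be recovered.

In the MMSB [2], node $i$ has a membership vector $\theta_i$ in the probability simplex of $\mathbb R^K$, where $K\ge2$. These vectors are the rows of a rank-$K$ matrix $\Theta$. For $\rho\le1$ and a symmetric full-rank $B\in[0,1]^{K\times K}$, we observe
$$A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(P_{ij})\ \text{ independently for } i\le j,\qquad P=\rho\,\Theta B\Theta^\top .$$
Let $V$ and $\hat V$ hold the $K$ leading eigenvectors, by magnitude of eigenvalue, of $P$ and $A$. Write $\lambda^*(\cdot)$ for the $K$th largest singular value, and put
$$\Pi=VV^\top,\qquad m=\lambda^*(\Theta^\top\Theta),\qquad \beta=\lambda^*(B),\qquad \lambda=\rho\beta m\le\lambda^*(P).$$

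The main theorem of Mao, Sarkar and Chakrabarti [16, Theorem 3.1] assumes a pure node in each community, $\rho m\ge1$, and $\lambda^*(P)\ge4\sqrt{n\rho}(\log n)^\xi$ with $\xi>1$. It gives
$$\max_i\|e_i^\top(\hat V\hat V^\top-\Pi)\|=\tilde O\Big(\frac{\psi(P)\sqrt{Kn}}{\sqrt\rho\,\beta\,m^{3/2}}\Big),\tag{1}$$
where $1\le\psi(P)\le2K^2$ depends on the spacing of the eigenvalues.

Other work sharpens the logarithms and the dependence on conditioning and on the variance profile [1, 14, 15]. Jin, Ke and Luo [10] and Ke and Wang [11] obtain node-wise membership bounds with degree correction. All of these results need the signal to dominate the operator norm of the noise, which is of order $\sqrt{n\rho}$ when the entries of $B$ are comparable.

Recovery below this spectral threshold is known for non-overlapping planted partitions [6, 8]. For sparse mixed memberships, Klopp et al. [12] estimate $P$ in Frobenius norm, which does not control each node or community. To our knowledge, no uniform row-wise guarantee for the general MMSB was known below the threshold.

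Our contributions are the following.

**A local signal condition:** We estimate every entry of $\Pi$ at the optimal rate once $\lambda\gtrsim\sqrt{\rho m}\log n+\log^2n$. Neither balance nor the condition number of $B$ enters.

**A smaller error:** Under the hypotheses of [16], we replace $\psi(P)\sqrt K$ in (1) by $\sqrt{1+K/m}$, in polynomial time. For balanced Dirichlet memberships we gain a further $\sqrt K$.

**Lower bounds:** The signal condition is nearly necessary, the regularity condition cannot be dropped, and $\hat V\hat V^\top$ cannot attain our bounds.

We use several existing ideas. Node splitting appears in [3], and searching over sparse bases comes from sparse PCA [20]; see [5] for networks. Independent copies are used to remove bias in [7, 21]. Our thresholding follows [9], and our corner finder is that of [4]. The new ingredient is the halving argument of Section 4.

## 2 Notations, Regularity and Algorithms

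We write $\|M\|$ for the operator norm, $\|M\|_{\max}$ for the largest absolute entry, $\|M\|_1$ for the sum of absolute entries, and $\|M\|_{2,\infty}$ for the largest Euclidean row norm. The largest $\ell_1$ norms of a row and of a column are $\|M\|_{\rm row}$ and $\|M\|_{\rm col}$. These two norms are submultiplicative, and
$$\|M_1M_2M_3\|_{\max}\le\|M_1\|_{\rm row}\|M_2\|_{\max}\|M_3\|_{\rm col}.$$
Cauchy–Schwarz gives the Schur test
$$|x^\top My|^2\le\Big(\sum_ix_i^2\|M_{i\cdot}\|_1\Big)\Big(\sum_jy_j^2\|M_{\cdot j}\|_1\Big).\tag{2}$$

A *membership matrix* $\Theta$ has rank $K$ and rows in the simplex. Its *sizes* are $n_k=\sum_i\theta_{ik}$, and we set
$$G=\Theta^\top\Theta,\qquad N=\mathrm{diag}(n_k)=\mathrm{diag}(G\mathbf 1),\qquad \Pi=\Theta G^{-1}\Theta^\top .$$
The rows indexed by a node set $J$ form $\Theta_J$. Decorations carry over, so $G'$ belongs to $\Theta'$ and $N_J$ to $\Theta_J$. Finally, $W=A-P$.

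### 2.1 Regularity

Fix $h\in(0,1)$ and let $\phi(x)=\max(x-h,0)$ act entrywise.

**Definition 2.1.** A membership matrix is *$L$-conditioned* if $\|G^{-1}N\|_{\rm row}\le L$. It is *$(L,h)$-regular* if, in addition, $D=\Theta^\top\phi(\Theta)$ satisfies $\lambda^*(N^{-1/2}DN^{-1/2})\ge1/L$.

The first condition limits overlap. The second rules out directions carried only by very small memberships. Neither restricts the ratios of the sizes. Every Stochastic Blockmodel is $(2,1/2)$-regular, and Lemma 3.3 covers Dirichlet memberships.

For $L$-conditioned $\Theta$ we have $m\le\min_kn_k\le Lm$, because $G_{kk}\le n_k$ and $\|G^{-1}\|\le\|G^{-1}\|_{\rm row}$. So $m$ is comparable to the smallest community size.

Throughout, $n$ is large, the constants $C,c,C_1$ depend only on $L$ and $h$, and $C_0$ is sufficiently large in terms of them.

### 2.2 Algorithms

The procedures take $K,\rho,m,\beta,L,h$ as inputs. Lower bounds on $m$ and $\beta$ may replace them in all algorithms and upper bounds.

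Put $L_0=4L$, $\delta=h/(48L_0^4)$ and $T=\lceil\log_2n\rceil$. For a block $I$ that receives each node with probability $p$, let $m_I=pm/2$ and $\lambda_I=\rho\beta m_I$. We need three definitions.

- **Candidates.** $\mathcal C_I$ is the set of $L_0$-conditioned membership matrices on $I$ with all sizes at least $m_I$.
- **Probes.** For $\Theta'\in\mathcal C_I$ and $r>0$, a *frame* is a matrix $F=\phi(\Theta'R+Z)$. Here $R$ ($K\times K$) and $Z$ ($|I|\times K$) have entries in $\delta\mathbb Z$, with $\|R\|_{\rm row}\le L_0$ and $\|Z\|_1\le r$. The set $\mathcal Y(\Theta',r)$ consists of all $Y=FM$, with $F$ a frame and $M\in\mathbb R^{K\times K}$, such that
$$\|Y\|\le4L_0^2\sqrt{m_I}/\lambda_I,\qquad\|Y\|_{\max}\le4L_0^2/\lambda_I.\tag{3}$$
- **Tests.** A *$q$-test* is a matrix $X$ with $\|X\|_{\rm row}\le1$, $\|X\|_1\le q$ and at most $q/K$ nonzero columns. Let $|E|_r$ be the maximum of $\langle X,E\rangle/q$ over integers $q$ with $\max(r,K)\le q\le n$ and over $q$-tests $X$.

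**Algorithm 1 (Halving).**

1. Assign the nodes independently to a block $H$ and two chains of blocks $I_0,\dots,I_{T+1}$. In each chain, $I_0,\dots,I_{T-1}$ have probability $1/(8T)$ each, and $I_T,I_{T+1}$ have probability $1/8$ each. The block $H$ has probability $1/4$.
2. In each chain, start from any $\Theta^{(0)}\in\mathcal C_{I_0}$. For $t=0,\dots,T$, put $I=I_t$, $J=I_{t+1}$, $r=n2^{-t}$ and $\mathcal Y=\mathcal Y(\Theta^{(t)},r)$. Let $(\Theta^{(t+1)},Y^{(t)})$ minimize, over $\mathcal C_J\times\mathcal Y$,
$$\Phi(\Theta',Y')=\max_{Y\in\mathcal Y}|(\mathrm{Id}-\Pi')A_{JI}Y|_r+|A_{JI}Y'-\Theta'|_r .$$
3. For chain $a\in\{1,2\}$, let $O_a$ be the nodes outside it, and set $X^a=A_{O_aI_T}Y^{(T)}(N^{(T+1)})^{-1}$.
4. Let $d(X,X')$ be the minimum of $\|X-X'R\|_{\max}+\|X'-XR'\|_{\max}$ over $\|R\|_{\rm col},\|R'\|_{\rm col}\le16L_0$. Minimize $\sum_ad(X^a,\hat\Theta_{O_a}\hat N^{-1})$ over $L$-conditioned $\hat\Theta$ on all nodes with $\hat\Theta_H\in\mathcal C_H$. Return its projector $\hat\Pi$.

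All minimizations are over compact sets. The next algorithm runs in polynomial time and needs only $A$ and $K$.

**Algorithm 2 (Two views).**

1. Assign the nodes independently and uniformly to blocks $0,\dots,5$.
2. Let $\hat U_a$ hold the $K$ leading eigenvectors of $A_{aa}$. By semidefinite programming, find $U_a$ minimizing $\|U\|_{2,\infty}$, within a factor two, subject to $\|U-\hat U_a\|\le1/4$.
3. Put $X_{ba}=A_{ba}U_a(U_0^\top A_{0a}U_a)^{-1}$. For $b=0,\dots,5$, stack the $X_{b,b+1}$ into $X$ and the $X_{b,b+2}$ into $X'$. The second index is reduced modulo 5 into $\{1,\dots,5\}$.
4. Return $\hat\Pi=X(X'^\top X)^{-1}X'^\top$.

Either algorithm returns zero if a step is undefined.

## 3 Main results

### 3.1 Row-wise eigenspace error bounds

**Assumption 3.1 (Local signal).** $\Theta$ is $(L,h)$-regular, $m\ge C_0(K+\log n)\log n$, and
$$\lambda\ge C_0\big(\sqrt{\rho m}\,\log n+\log^2n\big).$$

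**Assumption 3.2 (Spectral signal).** $\lambda^*(P)\ge C_0\sqrt{n\rho\log n}$. Here $\Theta$ is arbitrary and all constants are absolute.

Define
$$\varepsilon=\sqrt{1+K/m}\;\frac{\sqrt{\rho m\log n}+\log n}{\lambda}.$$

**Theorem 3.1 (Entrywise and row-wise eigenspace error).** *Run Algorithm 1 under Assumption 3.1, or Algorithm 2 under Assumption 3.2. With probability $1-O(n^{-2})$,*
$$\|\hat\Pi-\Pi\|_{\max}\le C_1\varepsilon/m.\tag{4}$$
*Let $\check\Pi$ be obtained by soft-thresholding the entries of $\hat\Pi$ at $C_1\varepsilon/m$. On the same event, for every $i$,*
$$\|e_i^\top(\check\Pi-\Pi)\|^2\le\sum_j\min\big\{\Pi_{ij}^2,\ (2C_1\varepsilon/m)^2\big\}.\tag{5}$$
*In particular, every row error is at most $C\sqrt n\,\varepsilon/m$. Under Assumption 3.1 it is also at most $C\sqrt{\varepsilon/m}$.*

The rows of $\Pi$ have norm at most $m^{-1/2}$, and we measure relative error on this scale. No pure nodes are needed. The proof is in Section 4 and Appendix B.

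**Remark 3.1 (Comparison to [16]).** The hypotheses of (1) imply Assumption 3.2 and $m\ge1/\rho\ge1$. Under them our row error is at most
$$\frac{C\sqrt{n(1+K/m)}\,\log n}{\sqrt\rho\,\beta\,m^{3/2}},$$
even before using any sparsity in (5). Assumption 3.1 admits signals smaller by a factor $\sqrt{n/m}$, up to logarithms.

**Remark 3.2 (Computation).** Algorithm 1 is an exhaustive search. A planted clique of size $m$, with $C\log^2n\le m\le n/4$, satisfies Assumption 3.1, and (4) identifies it. So a polynomial-time algorithm with the same guarantee would refute the planted clique conjecture.

### 3.2 Consistency of estimated memberships

**Theorem 3.2.** *Suppose every community has a pure node. We are given $\gamma\ge\max_kn_k/m$, $0<\eta\le1/(50\gamma^2)$, and $\hat\Pi$ with $\|\hat\Pi-\Pi\|_{\max}\le\eta/m$. Then linear programming yields $\hat\Theta$ such that, after permuting its columns,*
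$$\|\hat\Theta-\Theta\|_{\max}\le24\gamma^2\eta .$$

For communities of comparable size, Assumption 3.1 therefore gives every membership weight of every node to within $C\varepsilon$. The proof is in Appendix C.

### 3.3 Application to Dirichlet Prior

As in [16], take one pure node per community and draw the other rows from $\mathrm{Dirichlet}(\alpha)$. Let $\alpha_0=\sum_k\alpha_k\le a$ and $\nu=\alpha_0/\min_k\alpha_k$. Constants here depend only on $a$.

**Lemma 3.3.** *If $n/\nu\ge C(K+\log n)$, then with probability at least $1-n^{-5}$, $\Theta$ is regular with constant $L$ and $h$, and $n_k\asymp n\alpha_k/\alpha_0$ for all $k$. In particular $m\asymp n/\nu$.*

**Corollary 3.4.** *Let $B$ be any full-rank connectivity matrix. Suppose*
$$n/\nu\ge C(K+\log n)\log n,\qquad n\rho\ge\nu,\qquad\chi:=\frac{\sqrt\nu}{\beta\sqrt{n\rho}}\le\frac c{\log^2n}.$$
*With probability $1-O(n^{-2})$, the conclusions of Theorem 3.1 hold with $\varepsilon\le C\chi\log n$.*

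*If also $\max_k\alpha_k\le a\min_k\alpha_k$, there is an estimator $\tilde\Theta$, with rank-$K$ orthogonal projector $\tilde\Pi$, such that with the same probability and up to a permutation,*
$$\max_i\|\tilde\theta_i-\theta_i\|_1+\sqrt{\frac nK}\,\max_i\|e_i^\top(\tilde\Pi-\Pi)\|\le\frac{C\sqrt K\log^2n}{\beta\sqrt{n\rho}}.$$
*It is computable in polynomial time if Assumption 3.2 holds as well.*

Both statements are proved in Appendix D. The table compares results for balanced Dirichlet memberships and $B=(1-\beta)\mathbf 1\mathbf 1^\top+\beta\,\mathrm{Id}$, with $\rho,\beta\le1/2$ and $K\lesssim\sqrt{n/\log n}$. Logarithms are omitted, and errors are in units of $1/(\beta\sqrt{n\rho})$.

| | Required $\beta\sqrt{n\rho}$ | Relative row error | Membership error |
|---|---|---|---|
| Mao et al. [16] | $K$ ($K^2$ for memberships) | $K^{3/2}$ | $K^{3/2}$ in $\ell_2$ |
| Ke and Wang [11] | $K^{3/2}$ | $K$ | $K^{3/2}$ in $\ell_1$ |
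| Any bound for $\hat V\hat V^\top$ | at least $K$ | at least $K$ | |
| This paper | $\sqrt K$ | $\sqrt K$ | $\sqrt K$ in $\ell_1$ |

The rate of [11] is minimax over a class that allows dense membership vectors. Our smaller rate uses the near-sparsity of Dirichlet vectors.

### 3.4 Lower bounds

In (a) and (b) below, an error is *unavoidable* on a family if every estimator incurs it with probability at least $1/2$ for some member.

**Theorem 3.5.** *Let $\rho,b\le1/2$.*

*(a) Let $n=Km_0$ with $m_0\ge C$. There is a family of $(4,1/2)$-regular models with pure nodes, $\beta=b$, $m\asymp m_0$, and at most $2m_0$ nonzero entries in each row of $\Pi$. On this family, with*
$$t=c\min\{1,\sqrt{\rho m_0\log n}/(\rho bm_0)\},$$
*entrywise error $t/(4m_0)$ and maximal row error $t/(4\sqrt{m_0})$ are each unavoidable.*

*(b) Let $n$ be even, $1\le m_0\le n/4$ and $\rho bm_0\le c\sqrt{n\rho}$. There is a family of models with pure nodes, $K=2$, $\beta\asymp b$ and $m\asymp m_0$, on which maximal row error $c/\sqrt{m_0}$ is unavoidable.*

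*(c) Let all entries of $P$ lie in $[\rho/2,\rho]$, with $n\rho\ge\log n$ and $C\le K\le n/2$. Let $\sigma_2$ be the second largest singular value of $P$. Then*
$$\mathbb E\max_i\|e_i^\top(\hat V\hat V^\top-\Pi)\|^2\ge c\,\frac Kn\min\{1,n\rho/\sigma_2^2\}.$$

Part (a) matches (4) and (5) up to constants under Assumption 3.1. It also shows that the signal condition is sharp within $\sqrt{\log n}$, since the term $\log^2n$ is redundant when $\beta\le1$.

Part (b) shows that the spectral threshold cannot be crossed without a condition on $\Theta$. Part (c) gives the third row of the table, where $\sigma_2\le\rho\beta\|G\|\le C\lambda$. The proofs are in Appendix E.

## 4 Analysis

We prove Theorem 3.1 under Assumption 3.1. The aim is to find a probe $Y$ with $PY=\Theta$, so that $AY$ measures every membership directly. For general $B$ the columns of $Y$ are dense, and a union bound over dense vectors would bring back $\sqrt{n\rho}$.

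Suppose, however, that we have a candidate that misses communities of total size $r$. We show that an *exact* probe then lies in one of $\exp(C(K+r)\log n)$ low-dimensional spaces. The signal in the missed communities is also proportional to $r$, so it pays for the search. Each round halves $r$.

We use Bernstein's inequality in the following form. A sum of independent centered variables, bounded by $b$ and of total variance $v$, exceeds $C(\sqrt{vu}+bu)$ with probability at most $e^{-u}$.

### 4.1 Blocks and candidates

By Lemma A.1, applied to the pair $(pG,pD)$, the following holds with probability $1-O(n^{-4})$. For every block $I$, the matrix $\Theta_I$ is $(L_0,h)$-regular, with sizes at least $pn_k/2\ge m_I\ge K$. We condition on such a partition. Assumption 3.1 gives
$$\varepsilon_I:=\frac{\sqrt{\rho m_I\log n}+\log n}{\lambda_I}\le\frac C{C_0}\ \text{ for every block},\qquad\varepsilon_{I_T}\le C\varepsilon.\tag{6}$$

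For any membership matrix, both $\Theta$ and $N^{-1}\Theta^\top$ are row-stochastic. Let $\Theta,\Theta'$ be $L_0$-conditioned on the same nodes, and put $R=G'^{-1}\Theta'^\top\Theta$. Submultiplicativity gives
$$\|G^{-1}\Theta^\top\|_{\rm row},\ \ \|NG^{-1}\Theta^\top\|_{\rm col},\ \ \|\Pi\|_{\rm row},\ \ \|R\|_{\rm row},\ \ \|N'RN^{-1}\|_{\rm col}\ \le\ L_0.\tag{7}$$

**Definition 4.1.** A candidate $\Theta'\in\mathcal C_I$ *misses* community $k$ if $\|(\mathrm{Id}-\Pi')\Theta_Ie_k\|^2>\delta^2(N_I)_{kk}$. Its *missed mass* is the sum of $(N_I)_{kk}$ over these $k$.

### 4.2 Halving the missed mass

**Lemma 4.1 (An exact probe).** *If $\Theta'\in\mathcal C_I$ has missed mass at most $r$, then some $Y^*\in\mathcal Y(\Theta',r)$ satisfies $\rho B\Theta_I^\top Y^*=\mathrm{Id}$.*

*Proof.* In this proof $\Theta$, $N$ and $n_k$ refer to $\Theta_I$. Round the entries of $G'^{-1}\Theta'^\top\Theta$ toward zero to multiples of $\delta$, and set the missed columns to zero. Call the result $R$. Let $Z$ consist of the missed columns of $\Theta$, rounded in the same way, with zeros elsewhere. Put $Q=\Theta'R+Z$.

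By (7), $F=\phi(Q)$ is a frame, $\|Q\|_{\rm row}\le L_0+1$, and $\|Qe_k\|_1\le L_0n_k$. Column $k$ of $Q-\Theta$ is the sum of a vector with entries at most $\delta$ in magnitude and a vector of Euclidean norm at most $\delta\sqrt{n_k}$.

Let $\Delta=F-\phi(\Theta)$. Its $k$th column vanishes wherever $Q_{ik}\le h$ and $\theta_{ik}\le h$, so it has at most $u_k=2L_0n_k/h$ nonzero entries. Since $\phi$ is 1-Lipschitz,
$$\|\Delta e_k\|_1\le\delta u_k+\delta\sqrt{n_ku_k}\le4\delta L_0n_k/h .$$
Also $\|\Delta\|_{\rm row}\le3L_0$. The Schur test (2) yields
$$\|\Delta N^{-1/2}\|^2\le\frac{12\delta L_0^2}h=\frac1{4L_0^2},\qquad\|\Theta N^{-1/2}\|\le1,\qquad\|FN^{-1/2}\|\le2L_0 .$$
Regularity now gives $\lambda^*(N^{-1/2}\Theta^\top FN^{-1/2})\ge1/(2L_0)$. Hence
$$\|(\Theta^\top F)^{-1}\|\le2L_0/m_I,\qquad\|F(\Theta^\top F)^{-1}\|\le4L_0^2/\sqrt{m_I}.$$
Take $Y^*=F(\Theta^\top F)^{-1}(\rho B)^{-1}$. These two bounds and $\|F\|_{\rm row}\le2L_0$ give (3). ∎

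**Lemma 4.2 (Noise).** *Fix distinct blocks $I,J$, a candidate $\Theta'\in\mathcal C_I$, and $r\le n$. With probability at least $1-n^{-5}$,*
$$\max_{Y\in\mathcal Y(\Theta',r)}|W_{JI}Y|_r\le C\varepsilon_I .$$

*Proof.* Fix an integer $q\ge\max(r,K)$. There are at most $(2K+1)^{KL_0/\delta}(2nK+1)^{r/\delta}$ frames and at most $2^K$ sets $S$ of columns. Fix a frame $F$ and a set $S$ with $|S|\le q/K$.

The vector of row $\ell_1$ norms of a $q$-test is a convex combination of $0/1$ vectors with at most $q$ ones. So a $q$-test supported on $S$ is a convex combination of matrices supported on $S$ that have at most $q$ nonzero entries, all $\pm1$ and in distinct rows. There are at most $(2nK+1)^q$ such matrices $X$.

The columns $Y_S=FM_S$ lie in the unit ball of the norm defined by (3), in a space of dimension at most $K|S|\le q$. This ball has a $1/2$-net of size at most $5^q$. Passing to the net loses a factor two in the maximum of a linear functional.

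Altogether $\exp(Cq\log n)$ pairs $(X,Y)$ remain. For each pair, $\langle X,W_{JI}Y\rangle=\langle W_{JI},XY^\top\rangle$, and
$$\|XY^\top\|_{\max}\le C/\lambda_I,\qquad\|XY^\top\|_F\le\|X\|_F\|Y\|\le C\sqrt{qm_I}/\lambda_I .$$
The entries of $W_{JI}$ are independent with variance at most $\rho$. Bernstein's inequality with $u=Cq\log n$ bounds the inner product by $Cq\varepsilon_I$. A union bound over the pairs and over $q$ finishes the proof. ∎

**Lemma 4.3 (One round).** *Suppose the input to a round has missed mass at most $r$, and the event of Lemma 4.2 holds for it. Then the output $(\Theta',Y')$ satisfies*
$$|(\mathrm{Id}-\Pi')\Theta_J|_r+|P_{JI}Y'-\Theta'|_r\le C\varepsilon_I,\tag{8}$$
*and $\Theta'$ has missed mass at most $r/2$.*

*Proof.* Let $\Pi''$ be the projector of any candidate on $J$. By (7) and symmetry, $(\mathrm{Id}-\Pi'')X/(1+L_0)$ is a $q$-test whenever $X$ is. Therefore $|(\mathrm{Id}-\Pi'')E|_r\le(1+L_0)|E|_r$ for every $E$.

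The probe of Lemma 4.1 satisfies $P_{JI}Y^*=\Theta_J$, and $(\mathrm{Id}-\Pi_J)P_{JI}=0$. So $\Phi(\Theta',Y')\le\Phi(\Theta_J,Y^*)\le C\varepsilon_I$. Writing $\Theta_J=(A-W)_{JI}Y^*$ and $P_{JI}Y'=(A-W)_{JI}Y'$ proves (8).

Let $S$ be the set missed by $\Theta'$, and let its mass be $s>0$. Put $E=(\mathrm{Id}-\Pi')\Theta_J$, and let $E_S$ be $E$ with the columns outside $S$ set to zero. Since $s\ge K|S|$, the matrix $E_S/(1+L_0)$ is a $q$-test for $q=\lceil\max(r,s)\rceil$. By (8) and (6),
$$\delta^2s\le\|E_S\|_F^2=\langle E_S,E\rangle\le C\varepsilon_I\max(r,s)\le\tfrac12\delta^2\max(r,s).$$
Thus $s\le r/2$. ∎

### 4.3 Proof of Theorem 3.1 under Assumption 3.1

The initial missed mass is at most $n$. Different rounds use disjoint sets of edges, so Lemma 4.2 applies conditionally on all earlier rounds. By induction, with probability $1-O(n^{-4})$, (8) holds in the last round of both chains. In that round $I=I_T$, $J=I_{T+1}$ and $r\le1$.

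*Measuring the outside nodes.* Fix a chain, with final output $(\Theta',Y')$ and outside nodes $O$. The matrix $\pm\Theta_Je_le_k^\top$ is a $q$-test for $q=\lceil(N_J)_{ll}\rceil$. Hence every $E$ satisfies
$$\|G_J^{-1}\Theta_J^\top E\|_{\max}\le L_0\|N_J^{-1}\Theta_J^\top E\|_{\max}\le2L_0|E|_r .$$
Put $R=G_J^{-1}\Theta_J^\top\Theta'$ and $R'=G'^{-1}\Theta'^\top\Theta_J$. Applying the last inequality to the two terms of (8) gives
$$\|\mathrm{Id}-RR'\|_{\max}+\|\rho B\Theta_I^\top Y'-R\|_{\max}\le C\varepsilon .$$
The probe $Y'$ is independent of $W_{OI}$. By (3) and Bernstein's inequality, $\|W_{OI}Y'\|_{\max}\le C\varepsilon$ with probability at least $1-n^{-5}$. So $A_{OI}Y'=\Theta_OR+\Delta$ with $\|\Delta\|_{\max}\le C\varepsilon$.

The matrix $X=A_{OI}Y'N'^{-1}$ of Step 3 then satisfies
$$X-\Theta_ON^{-1}(NRN'^{-1})=\Delta N'^{-1},$$
$$X(N'R'N^{-1})-\Theta_ON^{-1}=\Delta N'^{-1}(N'R'N^{-1})+\Theta_O(RR'-\mathrm{Id})N^{-1}.$$
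Since $N/16\preceq N_J\preceq N$, (7) bounds the column norms of $NRN'^{-1}$ and $N'R'N^{-1}$ by $16L_0$. Both right-hand sides therefore have entries at most $C\varepsilon/m$. Thus $d(X,\Theta_ON^{-1})\le C\varepsilon/m$.

*Merging the chains.* The true $\Theta$ is feasible in Step 4, so the minimum there is at most $C\varepsilon/m$. Composing the two approximations for chain $a$ gives a matrix $R_a$ with
$$\|\hat\Theta_{O_a}\hat N^{-1}-\Theta_{O_a}R_a\|_{\max}\le C\varepsilon/m .$$
On $O_1\cap O_2=H$ this yields $\|\Theta_H(R_1-R_2)\|_{\max}\le C\varepsilon/m$. Multiplying by $G_H^{-1}\Theta_H^\top$ and using (7) gives $\|R_1-R_2\|_{\max}\le C\varepsilon/m$.

The sets $O_1,O_2$ cover all nodes, so $E=\hat\Theta\hat N^{-1}-\Theta R_1$ has entries at most $C\varepsilon/m$. By (7),
$$\|(\mathrm{Id}-\Pi)\hat\Pi\|_{\max}=\|(\mathrm{Id}-\Pi)\,E\,\hat N\hat G^{-1}\hat\Theta^\top\|_{\max}\le C\varepsilon/m .$$
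Because $\hat\Theta_H\in\mathcal C_H$, the same argument applies with $\Theta$ and $\hat\Theta$ exchanged. Now (4) follows from
$$\hat\Pi-\Pi=(\mathrm{Id}-\Pi)\hat\Pi-\Pi(\mathrm{Id}-\hat\Pi).\tag{9}$$

*Rows.* If $|\hat x-x|\le t$, then soft-thresholding $\hat x$ at $t$ leaves an error of at most $\min(|x|,2t)$. This proves (5). Its right-hand side is at most $n(2C_1\varepsilon/m)^2$. It is also at most $2C_1\|\Pi\|_{\rm row}\,\varepsilon/m$, and (7) gives the last claim. ∎

## 5 Conclusion

For regular memberships, the signal needed to recover every row of the eigenspace depends on the smallest community, and on the network size only through logarithms. This requires a different estimator from $\hat V\hat V^\top$.

Several questions remain open. Our signal condition is a factor $\sqrt{\log n}$ above the lower bound, and Assumption 3.1 forces $K\lesssim\sqrt{n/\log n}$. The bound (4) is free of imbalance, but the membership bound of Theorem 3.2 is not.

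## Appendix

### A Regularity under sampling

Definition 2.1 involves only $G$ and $D$, so it also makes sense for a pair $(G,D)$, with $N=\mathrm{diag}(G\mathbf 1)$.

**Lemma A.1.** *Let $(G,D)$ be $(L,h)$-regular with sizes $n_k\ge C(K+\log n)$. Let $\xi_1,\dots,\xi_n$ be independent random vectors, each either zero or in the simplex, and let $\Xi$ have the nonzero ones as rows. Suppose $\mathbb E\,\Xi^\top\Xi-G$ and $\mathbb E\,\Xi^\top\phi(\Xi)-D$ have row and column norms at most 1. Then, with probability at least $1-n^{-5}$, $\Xi$ is $(4L,h)$-regular with sizes in $[n_k/2,2n_k]$.*

*Proof.* The $\ell_1$ norm of row $k$ of $\Xi^\top\phi(\Xi)-\mathbb E\,\Xi^\top\phi(\Xi)$ is the maximum, over $w\in\{\pm1\}^K$, of the centered sum of the variables $\xi_{ik}\phi(\xi_i)^\top w$. These are bounded by 1 and have total variance at most $n_k+1$. Bernstein's inequality and a union bound give the bound $C(\sqrt{n_k(K+\log n)}+K+\log n)$. The same argument applies to columns and to $\Xi^\top\Xi$.

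So row $k$ and column $k$ of both $\Xi^\top\Xi-G$ and $\Xi^\top\phi(\Xi)-D$ have $\ell_1$ norm at most $n_k/(2L)$. Row sums give the claim about sizes. A Neumann series gives $\|(\Xi^\top\Xi)^{-1}N\|_{\rm row}\le2L$, and (2) gives $\lambda^*(N^{-1/2}\Xi^\top\phi(\Xi)N^{-1/2})\ge1/(2L)$. Replacing $N$ by the sizes of $\Xi$ loses at most a factor two. ∎

### B Proof of Theorem 3.1 under Assumption 3.2

We use three published bounds.

- If $n\rho\ge\log n$, then $\|W\|\le C\sqrt{n\rho}$ with probability at least $1-n^{-5}$ [13, Theorem 5.2]. Self-loops add at most 1 to the norm.
- A sum of independent positive semidefinite $K\times K$ matrices of norm at most $b$, with mean $p\,\mathrm{Id}$, dominates $p\,\mathrm{Id}/2$ with probability at least $1-Ke^{-p/(8b)}$ [18, Theorem 1.1].
- Bernstein's inequality holds in operator norm for $K\times K$ summands $S_l$, with $v=\max(\|\sum\mathbb ES_lS_l^\top\|,\|\sum\mathbb ES_l^\top S_l\|)$ and failure probability $2Ke^{-u}$ [18, Theorem 1.6].

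Write $P=V\Lambda V^\top$, $\lambda^*=\lambda^*(P)$, $\mu=\|V\|_{2,\infty}$ and $\tau=\sqrt{\rho\log n}/\lambda^*$. Then $\sqrt{K/n}\le\mu\le m^{-1/2}$. Since $V=PV\Lambda^{-1}$, we also have $\mu\le\rho\sqrt n/\lambda^*$. Assumption 3.2 and $\lambda^*\le n\rho$ give
$$n\rho\ge\log n,\qquad\mu\le C_0^{-1}\sqrt{\rho/\log n},\qquad\tau\sqrt K\le\mu/C_0 .$$
The events below hold together with probability $1-O(n^{-2})$.

*Step 2 of the algorithm.* Let $V_a$ be the rows of $V$ in block $a$. The second bound gives $V_a^\top V_a\succeq\mathrm{Id}/12$, so $\lambda^*(P_{aa})\ge\lambda^*/12$. By the Davis–Kahan theorem, the range of $V_a$ has an orthonormal basis $U_a^*$ with $\|U_a^*-\hat U_a\|\le1/8$. This basis is feasible and has $\|U_a^*\|_{2,\infty}\le\sqrt{12}\,\mu$.

Hence $\|U_a\|_{2,\infty}\le7\mu$ and $\|U_a-U_a^*\|\le3/8$. It follows that $Q_a=V_a^\top U_a$ has $\lambda^*(Q_a)\ge1/6$. The matrix $Y_a=U_aQ_a^{-1}\Lambda^{-1}$ therefore satisfies
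$$P_{ba}Y_a=V_b,\qquad\|Y_a\|\le C/\lambda^*,\qquad\|Y_a\|_{2,\infty}\le C\mu/\lambda^* .$$

*Noise.* Condition on the partition and on the diagonal blocks of $A$, and put $Z_{ba}=W_{ba}Y_a$ for $b\ne a$. Let the vector $v$ and the $K$-column matrix $S$ be independent of $W_{ba}$, with $\|S\|\le2$. Then
$$|e_i^\top Z_{ba}v|\le C\tau\|v\|,\qquad\|S^\top Z_{ba}\|\le C\tau\sqrt K.\tag{10}$$
For $\|v\|=1$, the first sum has variance at most $C\rho/\lambda^{*2}$. The second has variance parameter at most $C\rho K/\lambda^{*2}$. In both, the summands are bounded by $C\mu/\lambda^*$. So (10) follows from the scalar and matrix Bernstein inequalities.

Taking coordinate vectors for $v$ gives $\|Z_{ba}\|_{2,\infty}\le\mu$. Also $\|Z_{ba}\|\le\|W\|\|Y_a\|\le1$.

*The two views.* Direct substitution gives
$$X_{ba}=(V_b+Z_{ba})(\mathrm{Id}+E_a)^{-1}Q_0^{-\top},\qquad E_a=Q_0^{-\top}U_0^\top Z_{0a},$$
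and $\|E_a\|\le C\tau\sqrt K$ by (10). The common factor $Q_0^{-\top}$ cancels from $\hat\Pi$, so we drop it.

Stack the noise blocks of $X$ and $X'$ into $Z$ and $Z'$. They involve twelve distinct unordered pairs of blocks, so $Z$ and $Z'$ are independent. By (10), in each block,
$$\|(V_b+Z_b')^\top(V_b+Z_b)-V_b^\top V_b\|\le\|Z_b'^\top V_b\|+\|(V_b+Z_b')^\top Z_b\|\le C\tau\sqrt K .$$
Summing over blocks gives $\|X'^\top X-\mathrm{Id}\|\le C\tau\sqrt K$. Thus
$$\hat\Pi_{ij}=e_i^\top(V+Z)\,\Gamma\,(V+Z')^\top e_j,\qquad\|\Gamma-\mathrm{Id}\|\le C\tau\sqrt K,$$
where $\Gamma$ depends on the blocks of $i$ and $j$. Using (10) once more,
$$|\hat\Pi_{ij}-\Pi_{ij}|\le C\tau\sqrt K\mu^2+|e_i^\top Z(V+Z')^\top e_j|+|e_i^\top VZ'^\top e_j|\le C\tau\mu(1+\mu\sqrt K)\le C\varepsilon/m .$$
This is (4), and (5) follows as in Section 4.3. ∎

### C Proof of Theorem 3.2

All distances are in the supremum norm. Put $z_i=m\hat\Pi e_i$ and $M=m\Theta G^{-1}$, so that $\|z_i-M\theta_i\|_\infty\le\eta$. The pure nodes give $\|Mv\|_\infty=m\|G^{-1}v\|_\infty$. Since $\|G\|_{\rm row}\le\gamma m$ and $\|G^{-1}\|_{\max}\le1/m$,
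$$\|v\|_\infty/\gamma\le\|Mv\|_\infty\le\|v\|_1.\tag{11}$$

Fix a pure node $p_k$ for each community, and let $\Delta=10\gamma\eta$. Following [4], call $i$ a *loner* if $z_i$ is more than $2\eta$ from the convex hull of $\{z_j:\|z_j-z_i\|_\infty>\Delta\}$. A linear program decides this. Every $z_i$ is within $2\eta$ of $\sum_k\theta_{ik}z_{p_k}$, so every loner is within $\Delta$ of some $z_{p_k}$.

Each $p_k$ is itself a loner. Indeed, if $\|z_j-z_{p_k}\|_\infty>\Delta$, then (11) gives $1-\theta_{jk}>\Delta/2-\eta\ge4\gamma\eta$. This inequality survives convex combinations. By (11) again, the hull is more than $4\eta-2\eta$ away from $z_{p_k}$.

The points $z_{p_k}$ are at least $1/\gamma-2\eta>4\Delta$ apart. So a maximal set of loners at mutual distance greater than $2\Delta$ has exactly one member $q_k$ within $\Delta$ of each $p_k$.

Let $\hat\theta_i$ minimize $\|z_i-\sum_k\theta_kz_{q_k}\|_\infty$ over the simplex. Since $\|z_{q_k}-Me_k\|_\infty\le\Delta+\eta$, the minimum is at most $\Delta+2\eta$. Hence $\|M(\hat\theta_i-\theta_i)\|_\infty\le2\Delta+4\eta\le24\gamma\eta$, and (11) finishes the proof. ∎

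### D Proofs for Section 3.3

By [17], a Dirichlet vector can be written as $\theta=\sum_{j\ge1}w_je_{z_j}$. The labels $z_j$ are i.i.d. with law $\alpha/\alpha_0$ and are independent of the weights. The remainder $\sum_{l>j}w_l$ is a product of $j$ independent $\mathrm{Beta}(\alpha_0,1)$ variables, so
$$\mathbb E\Big(\sum_{l>j}w_l\Big)^{1/2}=\Big(\frac{2\alpha_0}{1+2\alpha_0}\Big)^j.\tag{12}$$

*Proof of Lemma 3.3.* Consider the pair $G=(n-K)\mathbb E\,\theta\theta^\top$ and $D=(n-K)\mathbb E\,\theta\phi(\theta)^\top$. Its sizes are $n_k=(n-K)\alpha_k/\alpha_0$. The formula $\mathbb E\,\theta\theta^\top=(\mathrm{diag}\,\alpha+\alpha\alpha^\top)/(\alpha_0(1+\alpha_0))$ gives
$$G^{-1}N=(1+\alpha_0)\mathrm{Id}-\mathbf 1\alpha^\top,\qquad N^{-1/2}GN^{-1/2}\succeq\mathrm{Id}/(1+\alpha_0).$$
The function $\min(x,h)$ is subadditive and at most $\sqrt{hx}$. So (12) gives $\mathbb E\min(\theta_k,h)\le(1+2a)\sqrt h\,\alpha_k/\alpha_0$.

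The nonnegative matrix $G-D$ therefore has row sums at most $n_k$ and column sums at most $(1+2a)\sqrt h\,n_k$. By (2),
$$\|N^{-1/2}(G-D)N^{-1/2}\|\le(1+2a)^{1/2}h^{1/4}.$$
For a small constant $h$, the pair is thus $(2+2a,h)$-regular. The pure nodes add $\mathrm{Id}$ and $(1-h)\mathrm{Id}$ to the two expectations, so Lemma A.1 applies. ∎

*Proof of Corollary 3.4.* By Lemma 3.3, $\sqrt{\rho m}/\lambda\asymp\chi$. Since $\rho m\ge c$, also $1/\lambda\le C\chi$. This gives Assumption 3.1 and $\varepsilon\le C\chi\log n$.

In the balanced case, $\nu\asymp K$ and $\gamma\le C$. Theorem 3.2 gives $\|\hat\Theta-\Theta\|_{\max}\le\zeta:=C\chi\log n$, where $\zeta\ge1/n$ because $\beta\le K$. Put $\tilde\Theta=\max(\hat\Theta-\zeta,0)$ and $E=\Theta-\tilde\Theta$. Then $0\le E_{ik}\le\min(\theta_{ik},2\zeta)$.

By (12) and Markov's inequality, with probability $1-O(n^{-2})$ every row has mass at most $n^{-3}$ beyond its first $C\log n$ terms. By Bernstein's inequality, with the same probability each label occurs at most $Cm\log n$ times among all these terms. Hence
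$$\|E\|_{\rm row}\le C\zeta\log n,\qquad\|E\|_{\rm col}\le C\zeta m\log n,\qquad\|E\|\le C\zeta\sqrt m\log n\le\sqrt m/2,$$
where the last bound uses (2). The first bound is the claim about memberships.

We also get $\lambda^*(\tilde\Theta)\ge\sqrt m/2$. As in (9),
$$\tilde\Pi-\Pi=-(\mathrm{Id}-\Pi)E(\tilde\Theta^\top\tilde\Theta)^{-1}\tilde\Theta^\top-\Theta G^{-1}E^\top(\mathrm{Id}-\tilde\Pi).$$
Its rows have norm at most $2\|E\|_{2,\infty}/\sqrt m+3\|E\|/m\le C\zeta\log n/\sqrt m$. Under Assumption 3.2 we may start from Algorithm 2, and then every step takes polynomial time. ∎

### E Proof of Theorem 3.5

We use Fano's inequality [19]: if $M\ge C$ laws each have Kullback–Leibler divergence at most $(\log M)/8$ from a common law, then every test errs with probability at least $1/2$ under one of them. For $q\in[\rho/2,1/2]$, the divergence of $\mathrm{Bernoulli}(p)$ from $\mathrm{Bernoulli}(q)$ is at most $4(p-q)^2/\rho$.

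*(a)* Let $B=(1-b)\mathbf 1\mathbf 1^\top+b\,\mathrm{Id}$, and start from pure communities $S_1,\dots,S_K$ of size $m_0$. For each $j\notin S_1$, form model $j$ by moving weight $t$ of node $j$ to community 1.

In each model, $G$ and $D$ differ from $m_0\mathrm{Id}$ and $m_0\mathrm{Id}/2$ by $O(1)$ in row and column norm, which gives regularity. The projector is block diagonal with blocks of size at most $2m_0$. There are at least $n/2$ models, each with divergence at most $32m_0\rho b^2t^2\le32c^2\log n$ from the starting model.

Under model $j$, the identity $\Pi\Theta e_1=\Theta e_1$ reads
$$\sum_{l\in S_1}\Pi_{il}=t\,\mathbf 1\{i=j\}-t\,\Pi_{ij}\qquad(i\notin S_1),$$
and $|\Pi_{ij}|\le1/m\le1/4$. An estimator with either error below the stated level determines all these sums to within less than $t/4$. It therefore identifies $j$, and Fano's inequality proves the claim.

*(b)* Let $B=(1-b)\mathbf 1\mathbf 1^\top+b\,e_2e_2^\top$ and $u=\Theta e_2$. Then $\beta\asymp b$ and $P=\rho(1-b)\mathbf 1\mathbf 1^\top+\rho b\,uu^\top$. Set $u_1=1$ and $u_2=0$. Pair the remaining nodes, and in each pair give one node the value $\sqrt{m_0/n}$ and the other the value 0.

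Let $w$ be $u$ minus its mean. Then $\Pi=\mathbf 1\mathbf 1^\top/n+ww^\top/\|w\|^2$. The numbers $w_1\ge1/2$ and $\|w\|^2\asymp m_0$ do not depend on the choices within pairs. Since $\det G=n\|w\|^2$ and $\|G\|\le n$, we have $\|w\|^2\le m\le\|u\|^2$, so $m\asymp m_0$.

The Varshamov–Gilbert bound [19] supplies $e^{c'n}$ choices with pairwise $\|u-u'\|^2\ge c'm_0$. The first rows of their projectors are at least $c''/\sqrt{m_0}$ apart. Each model has divergence at most $C\rho b^2m_0^2\le Cc^2n$ from the model with constant edge probability $\rho(1-b)$. Fano's inequality applies.

*(c)* Write $[X,Y]=XY-YX$ and $\Delta=\hat V\hat V^\top-\Pi$. Since $[A,\hat V\hat V^\top]=[P,\Pi]=0$, we have $[W,\Pi]=-[A,\Delta]$. Split $A=A_1+A_2$, with $A_1$ of rank one and $\|A_2\|\le\sigma_2+\|W\|$. The matrix $[A_1,\Delta]$ has rank at most two, so the Eckart–Young theorem gives
$$\|[W,\Pi]\|_F^2-8\|W\|^2\le\|[A_2,\Delta]\|_F^2\le4(\sigma_2+\|W\|)^2\|\Delta\|_F^2 .$$

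The quantity $\|[W,\Pi]\|_F$ is the norm of the projection of $W$ onto a subspace of the symmetric matrices of dimension $K(n-K)$. In the standard orthonormal basis of the symmetric matrices, $W$ has independent coordinates of variance at least $\rho/4$. Thus $\mathbb E\|[W,\Pi]\|_F^2\ge\rho Kn/8$.

The event $\|W\|>C\sqrt{n\rho}$ contributes at most $n^{-3}$ to this expectation. Taking expectations on its complement, for $K$ above a constant,
$$\mathbb E\|\Delta\|_F^2\ge\frac{cKn\rho}{(\sigma_2+C\sqrt{n\rho})^2}.$$
Dividing by $n$ proves the claim. ∎
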